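# A Short Proof That Convex Indexes Fail on Unstable Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the performance theorem of Shaft, Goldstein and Beyer [1]. A query point and a fixed number of data points are drawn independently from one distribution in Euclidean space. The data are indexed by convex regions, each containing at least two data points. The theorem says that if the ratio of the query's farthest and nearest neighbor distances tends to 1 in probability, then the probability that the index fetches every data point tends to 1.

Much of the proof in [1] goes into showing that all pairwise distances in the sample become nearly equal. That step turns out to be unnecessary. We replace it by one observation: *a data point skipped by an unstable query would itself be a stable query.* The terminology comes from [1, 2], but no result of either paper is used.

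## 1 Instability

Instability was introduced by Beyer, Goldstein, Ramakrishnan and Shaft [2]. Its effect on indexing was established in [1] and studied further by Shaft and Ramakrishnan [3]. I have not seen the full text of [3], so the comparison in this note is with [1], which has the simplest earlier proof known to me. Pestov [4] gives related lower bounds for pivot tables and metric trees under different hypotheses, namely concentration of measure and bounds on VC dimension.

**Definition 1** For each positive integer $m$:

- $F_m$ is a distribution on a Euclidean space, with distance $d(X,Y)=\|X-Y\|$.
- The *sample* consists of a query point $Q$ and data points $P_1,\dots,P_n$, all drawn independently from $F_m$. We omit $m$ from the names of the points.
- $\mathrm{DMIN}_m=\min_i d(Q,P_i)$ and $\mathrm{DMAX}_m=\max_i d(Q,P_i)$.

**Definition 2** *A member of the sample is* **unstable** *if the largest of its distances to the other $n$ members is at most $13/12$ times the smallest. Otherwise it is* **stable**. *We write*

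$$\delta_m=P[\,Q\text{ is stable}\,]=P\left[\mathrm{DMAX}_m>\tfrac{13}{12}\,\mathrm{DMIN}_m\right].$$

The constant is chosen for easy arithmetic: $13^2-12^2=5^2$.

## 2 Convex Index Structures

We use the model of [1]. A *convex index structure* has these properties:

- The data points are covered by sets, which may overlap. Each set is described by a convex region that contains it.
- A set is fetched whenever its region meets the *query region*, the closed ball of radius $\mathrm{DMIN}_m$ around $Q$.
- Each region contains at least two data points, that is, some $P_i$ and $P_j$ with $i\ne j$.

In [1] the third condition appears in the proof and not in the statement of the theorem. It cannot be dropped: if every data point is its own region, only the nearest neighbors have to be fetched.

We call a data point *skipped* if it is not fetched. All we need from the model is that a skipped point lies, together with another data point, in a convex region that misses the query region. This also holds in a hierarchical index, where we take the region of the node at which the search was cut off.

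## 3 Performance Theorem

The following is Theorem 2 of [1].

**Theorem 1** *In the setting of Definition 1, let $n$ be fixed and assume that for every $\varepsilon>0$*

$$\lim_{m\to\infty}P\left[\left|\frac{\mathrm{DMAX}_m}{\mathrm{DMIN}_m}-1\right|\le\varepsilon\right]=1.\tag{1}$$

*Then, with probability tending to 1 as $m\to\infty$, every convex index structure (as defined in Section 2) fetches all $n$ data points.*

**Proof**

**Part 1:** *If $Q$ is unstable, then every skipped data point $X$ is stable.*

Put $r=\mathrm{DMIN}_m$. Some convex region that misses the query region contains $X$ and another data point $Y$. It also contains their midpoint $M$, so $\|M-Q\|>r$. Write the two data points as $M\pm v$, and choose the sign for which $\langle M-Q,\pm v\rangle\ge0$. Since $Q$ is unstable,

$$\left(\tfrac{13}{12}\,r\right)^2\;\ge\;\|M\pm v-Q\|^2\;\ge\;\|M-Q\|^2+\|v\|^2\;>\;r^2+\|v\|^2 .$$

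Hence $d(X,Y)=2\|v\|<\tfrac56\,r\le\tfrac56\,d(X,Q)$. As $\tfrac65>\tfrac{13}{12}$, the point $X$ is stable.

**Part 2:** Exchanging $Q$ and $P_i$ does not change the distribution of the sample, so $P_i$ is stable with probability $\delta_m$. By Part 1,

$$P[\text{some convex index structure skips }P_i]\;\le\;P[\,Q\text{ or }P_i\text{ is stable}\,]\;\le\;2\delta_m.\tag{2}$$

The probability that any point is skipped is therefore at most $2n\delta_m$. This tends to 0 by (1) with $\varepsilon=1/12$. ■

**Relation to the earlier proof.** Two ideas above come from [1]: treating a data point as a query, and looking at the midpoint of two data points. The geometric fact in Part 1 is classical. A segment in a ball is short if its midpoint is near the boundary, which is the uniform convexity of Euclidean space [5].

The proof in [1] forms a distance ratio for each of the $n+1$ members of the sample. It combines these ratios, through a three-case analysis and two applications of Slutsky's theorem, to compare the largest and smallest of all pairwise distances. It then computes the distance from the query to a midpoint in coordinates. Here the global comparison, the cases and Slutsky's theorem are all gone, and a choice of sign replaces the coordinate computation.

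Because (2) involves the stability of only two points, it also gives a bound with no factor of $n$.

**Corollary 1** *In the setting of Definition 1, for all $m$ and $n$, the expected fraction of the data fetched by a convex index structure is at least $1-2\delta_m$. In particular, if $n$ varies with $m$ in any way such that $\delta_m\to0$, this expected fraction tends to 1.*

**Proof** The derivation of (2) used neither (1) nor the assumption that $n$ is fixed. Average (2) over $i$. ■

In the setting of the corollary, the intermediate statement used in [1] can be false. Let $F_m$ be uniform on $m^3$ orthonormal vectors, and let $n=m^2$. With probability at least $1-1/m$, the query differs from every data point and is at distance $\sqrt2$ from each, so $\delta_m\le1/m$. Yet two data points coincide with probability at least $1-e^{-n(n-1)/(2m^3)}$, which tends to 1. Thus, with probability tending to 1, the pairwise distances include both $0$ and $\sqrt2$, while Corollary 1 still applies.
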